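\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[includefoot]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\title{\Large\bf Hospital choice and waiting time --- a short proof of the equilibrium theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
Van de Klundert, Cominetti, Liu and Kong model hospital choice by additive random utilities that decrease linearly in waiting time, have mean-zero errors, and are almost surely free of ties. Waiting times are continuous, strictly increasing functions of the arrival rates and diverge at capacity. They prove that if patients may opt out, or if total capacity exceeds total demand, then there is exactly one equilibrium, and that it minimizes an explicit strictly convex $C^1$ function.

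We give a shorter, self-contained proof of this result in full. It rests on one observation: a patient who chooses freely does at least as well as one who follows a fallback rule. The rule ``keep your previous choice'' gives the gradient of the function, and the rule ``opt out'' gives the existence of a minimizer. Without an opt-out alternative, a lottery takes its place. No recession functions, regularity theorems for convex functions, or fixed point theorems are needed.

\section{Introduction}

Patients avoid hospitals with long queues, and the queues are themselves the product of patients' choices. A prediction of how a health system responds to a policy must therefore determine choices and waiting times together. Lee and Cohen \cite{lee} studied the existence, uniqueness and stability of such equilibria for congested service facilities.

Van de Klundert, Cominetti, Liu and Kong \cite{source} treat a model with several patient types, general random utilities, and queues that may saturate. Their main theorem \cite[Theorem~2]{source} states that, when patients can opt out, the equilibrium exists, is unique, and minimizes a smooth strictly convex function $\Theta$ of the waiting times. Unconstrained formulations of this kind are known in transportation from Daganzo \cite{daganzo} and from Baillon and Cominetti \cite{baillon}. The work in the proof of \cite{source} lies in two places. Smoothness is obtained by computing one-sided derivatives and invoking a regularity theorem for convex functions. Attainment of the minimum is obtained by computing the recession function of $\Theta$ and checking its sign in every direction.

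Neighbouring models have been treated by other methods. Crippa, Jimenez and Pratelli \cite{crippa} study spatial choice among queues in the setting of optimal transport, and Yao and Zhang \cite{yao} study traffic networks through variational inequalities. Bhattacharya and Makiranta \cite{bhattacharya} give a brief proof of existence and uniqueness for a broad class of utilities, using Brouwer's theorem and a revealed preference argument. They assume that utilities and choice probabilities are continuous on the whole simplex of choice shares. Their theorem thus does not directly cover saturating queues, and it does not provide the minimization principle.

In this note we keep the function $\Theta$ and its first-order condition from \cite{source}, and replace each of the two technical parts by an inequality. The main saving is in existence. The function $\Theta$ is a sum of queue terms and patient terms. The queue terms are functions of one variable that tend to infinity in both directions. The patient terms are bounded below, because a patient can always opt out. Hence $\Theta$ has a minimum, and its asymptotic slopes never have to be computed.

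Both inequalities are instances of familiar ideas. Freezing an optimal choice to obtain a supporting hyperplane is standard in semi-discrete optimal transport \cite{aurenhammer,kitagawa}, and using the resulting inequality in both directions is standard in mechanism design \cite{myerson}. The lower bound is a form of the argument by which a strictly feasible point bounds the level sets of a dual function (see for instance \cite{nedic}). Our contribution is to show that these two inequalities and calculus suffice for the whole theorem. None of the cited results is used in the proofs.

Section~2 states the model and the theorems, and Section~3 compares the arguments. The complete proofs form Appendix~A.

\section{Model and Equilibrium Solutions}

We use the model and notation of \cite{source}. Let $I=\{1,\ldots,n\}$ index the facilities and let $K$ be a finite set of patient types. The set of alternatives is $A=I\cup\{0\}$, where $0$ stands for opting out.

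Given mean utilities $u\in\RR^A$, a patient of type $k$ values alternative $j$ at $u_j+\varepsilon^k_j$ and picks the best one. The errors $\varepsilon^k_j$ are integrable with mean zero, and may be dependent. Put
\[
\Phi^k(u)=\EE\max_{j\in A}\,(u_j+\varepsilon^k_j),\qquad
\pi^k_j(u)=\PP\bigl(u_j+\varepsilon^k_j\ge u_l+\varepsilon^k_l\ \text{ for all } l\in A\bigr).
\]
Throughout, we assume that there are no ties:
\begin{equation}\label{noties}\tag{NT}
\text{for each $k$ and $u$, almost surely exactly one $j\in A$ maximizes $u_j+\varepsilon^k_j$.}
\end{equation}
This holds, for example, when the vector $\varepsilon^k$ has a density.

\begin{theorem}\label{thm:choice}
Under \eqref{noties}, each $\Phi^k$ is convex and of class $C^1$, and
\begin{equation}\label{choice}
\pi^k_j(u^k)=\frac{\partial\Phi^k}{\partial u_j}(u^k)\qquad(u^k\in\RR^A,\ j\in A).
\end{equation}
\end{theorem}

This is the Williams--Daly--Zachary theorem (see \cite{williams,mcfadden,sorensen}) and Theorem~1 of \cite{source}. Since it carries part of the work, we prove it as well.

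\medskip
\noindent{\sc Remark.}
In \cite{source} the errors are said to have a continuous distribution, and this is used precisely to obtain \eqref{noties}. No generality is lost by assuming \eqref{noties} directly, because \eqref{choice} implies it. Indeed, adding $t$ to every $u_j$ adds $t$ to $\Phi^k(u)$, so \eqref{choice} forces $\sum_j\pi^k_j(u)=1$, and this sum is the expected number of maximizers. As in the proofs of \cite{source}, ``smooth'' means $C^1$.
\medskip

Patients of type $k$ arrive at rate $I^k>0$ and have reference utilities $\bar u^k\in\RR^A$ and waiting time sensitivity $\alpha^k>0$. Facility $i$ has a capacity $\bar x_i\in(0,\infty]$ and a continuous, strictly increasing waiting time function $\theta_i:[0,\bar x_i)\to[0,\infty)$, with $\theta_i(x)\to\infty$ as $x\to\bar x_i$. With the convention $w_0=0$, an \emph{equilibrium} consists of waiting times $w\in\RR^n$ and flows $x_i\in[0,\bar x_i)$ such that
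\begin{align}
u^k_j&=\bar u^k_j-\alpha^k w_j &&(k\in K,\ j\in A),\label{utility}\\
x_i&=\sum_{k\in K}I^k\pi^k_i(u^k) &&(i\in I),\label{flow}\\
w_i&=\theta_i(x_i) &&(i\in I).\label{wait}
\end{align}
For an arbitrary $w\in\RR^n$, we write $u^k(w)$ and $x_i(w)$ for the quantities defined by \eqref{utility} and \eqref{flow}. An equilibrium is thus determined by its vector $w$.

Extend $\theta_i$ by $\theta_i(x)=\theta_i(0)+x$ for $x<0$. (Any continuous, strictly increasing extension that is unbounded below would do.) The inverse $\theta_i^{-1}:\RR\to(-\infty,\bar x_i)$ is continuous and strictly increasing, and vanishes at $w^0_i=\theta_i(0)$. We can now state the main theorem.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:main}
Under the assumptions above, the function
\begin{equation}\label{objective}
\Theta(w)=\sum_{i\in I}H_i(w_i)+\sum_{k\in K}\frac{I^k}{\alpha^k}\,\Phi^k\bigl(u^k(w)\bigr),
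\qquad H_i(t)=\int_{w^0_i}^{t}\theta_i^{-1}(z)\,dz,
\end{equation}
is strictly convex and of class $C^1$ on $\RR^n$. There is exactly one solution of \eqref{choice}--\eqref{wait}, and its vector of waiting times is the only minimizer of $\Theta$.
\end{theorem}

The model without opting out is obtained by taking $A=I$ in all definitions and assumptions. Theorem~\ref{thm:choice} and its proof apply to it unchanged.

\begin{theorem}[{\cite[Theorem~3]{source}}]\label{thm:noopt}
For $A=I$, all conclusions of Theorem~\ref{thm:main} hold provided that
\begin{equation}\label{capacity}
\sum_{i\in I}\bar x_i>\Lambda,\qquad\text{where }\Lambda=\sum_{k\in K}I^k.
\end{equation}
\end{theorem}

Condition \eqref{capacity} is also necessary, since the equilibrium flows $x_i<\bar x_i$ must then add up to $\Lambda$. The three theorems are proved in Appendix~A. The following special case shows the idea behind existence.

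\medskip
\noindent{\bf Example -- Logit choice and M/M/1 queues.}
Let patients be able to opt out, let the $\varepsilon^k_j$ be independent mean-zero Gumbel variables of scale $1/\beta_k$, and let $\theta_i(x)=x/(\mu_i(\mu_i-x))$ on $[0,\mu_i)$. Then $H_i(t)=\mu_it-\ln(1+\mu_it)$ for $t\ge0$ and $H_i(t)=t^2/2$ for $t<0$. Up to an additive constant, $\Theta(w)$ equals
\[
\sum_{i\in I}H_i(w_i)+\sum_{k\in K}\frac{I^k}{\alpha^k\beta_k}
\ln\Bigl(1+\sum_{i\in I}e^{\beta_k(\bar u^k_i-\bar u^k_0-\alpha^kw_i)}\Bigr).
\]
The first sum tends to infinity with $\|w\|$. The second is positive because of the $1$ inside the logarithm, which is the contribution of opting out.

\section{Discussion and Conclusion}

The identification of equilibria with critical points of $\Theta$ is the same here as in \cite{source}. The remaining steps compare as follows.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
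\begin{tabular}{|p{0.17\textwidth}|p{0.42\textwidth}|p{0.29\textwidth}|}
\hline
\textbf{Step} & \textbf{Proof in \cite{source}} & \textbf{Proof in Appendix A}\\
\hline\hline
Smoothness and gradient & Two one-sided limits under the expectation, and the theorem that a differentiable convex function is $C^1$ & The squeeze \eqref{squeeze} and one use of bounded convergence\\
\hline
Existence & Recession functions of $\Phi^k$ (a third limit under the expectation) and of $H_i$, rules for combining them, a case analysis over directions, and the recession criterion for attainment & $\Phi^k(u)\ge u_0$\\
\hline
No opting out & A further analysis of the nonnegative directions & $\Phi^k(u)\ge p\cdot u$ for a fixed lottery $p$\\
\hline
\end{tabular}
\end{center}

The direct argument also locates the equilibrium $w^*$. When patients can opt out, the lower bound \eqref{lower} and $\Theta(w^*)\le\Theta(w^0)$ give
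\[
\sum_{i\in I}H_i(w^*_i)\le\sum_{k\in K}\frac{I^k}{\alpha^k}\Bigl(\Phi^k\bigl(u^k(w^0)\bigr)-\bar u^k_0\Bigr).
\]
The right-hand side is what patients gain, in units of waiting time, from access to an empty health system. It bounds every $w^*_i$ in terms of the data.

Like the original proof, ours needs utility to be linear in waiting time, since this is what makes \eqref{gradient} the gradient of $\Theta$. We make no claim about the nonlinear models proposed for further study in \cite{source}. For those, the revealed preference approach of \cite{bhattacharya} is a natural starting point.

\section*{Appendix A: Proofs}

\begin{proof}[\bf Proof of Theorem~\ref{thm:choice}]
Drop the index $k$. As the expectation of an integrable maximum of affine functions, $\Phi$ is finite and convex. Let $J(u)$ be the first index that maximizes $u_j+\varepsilon_j$. By \eqref{noties}, it has distribution $\pi(u)$. If mean utilities change from $u$ to $v$, the patient can keep the choice $J=J(u)$, so
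\[
\max_j\,(v_j+\varepsilon_j)\ \ge\ v_J+\varepsilon_J\ =\ \max_j\,(u_j+\varepsilon_j)+(v_J-u_J).
\]
Taking expectations, and then exchanging $u$ and $v$, gives
\begin{equation}\label{squeeze}
\pi(u)\cdot(v-u)\ \le\ \Phi(v)-\Phi(u)\ \le\ \pi(v)\cdot(v-u).
\end{equation}
Fix $u$. Almost surely the best alternative at $u$ is strictly best, and then $J(v)=J(u)$ for all $v$ close enough to $u$. By bounded convergence, $\pi(v)\to\pi(u)$ as $v\to u$. The outer terms of \eqref{squeeze} therefore differ by $o(\|v-u\|)$, so $\Phi$ is differentiable with the continuous gradient $\pi$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Each $H_i'=\theta_i^{-1}$ is continuous and strictly increasing. Together with Theorem~\ref{thm:choice}, this makes $\Theta$ strictly convex and $C^1$, with
\begin{equation}\label{gradient}
\frac{\partial\Theta}{\partial w_i}(w)=\theta_i^{-1}(w_i)-x_i(w).
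\end{equation}
Since $x_i(w)\ge0$ and $\theta_i^{-1}<\bar x_i$, this vanishes exactly when $x_i(w)\in[0,\bar x_i)$ and $w_i=\theta_i(x_i(w))$. So the equilibria are the critical points of $\Theta$. By strict convexity these are its minimizers, and there is at most one.

A patient can always opt out, so $\Phi^k(u)\ge\EE(u_0+\varepsilon^k_0)=u_0$. Hence
\begin{equation}\label{lower}
\Theta(w)\ \ge\ \sum_{i\in I}H_i(w_i)+\sum_{k\in K}\frac{I^k}{\alpha^k}\,\bar u^k_0 .
\end{equation}
The derivative of $H_i$ is strictly increasing and has a zero, so $H_i$ is bounded below and grows at least linearly in both directions. Thus $\Theta(w)\to\infty$ as $\|w\|\to\infty$, and the continuous function $\Theta$ attains its minimum.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:noopt}]
Opting out was used only for \eqref{lower}. By \eqref{capacity} there is a probability vector $p$ on $I$ with $\Lambda p_i<\bar x_i$ for all $i$: take $p$ proportional to the capacities if they are all finite, and otherwise put all its mass on a facility of infinite capacity. A maximum is at least an average, so $\Phi^k(u)\ge\EE\bigl(p\cdot(u+\varepsilon^k)\bigr)=p\cdot u$. Hence
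\[
\Theta(w)\ \ge\ \sum_{i\in I}\bigl(H_i(w_i)-\Lambda p_iw_i\bigr)+\sum_{k\in K}\frac{I^k}{\alpha^k}\,p\cdot\bar u^k .
\]
The derivative of $H_i(t)-\Lambda p_it$ is again strictly increasing and has a zero, at $t=\theta_i(\Lambda p_i)$. The minimum is therefore attained as before.
\end{proof}

\end{document}
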